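# The Exact Failure Rate of Nonuniform Sparse Recovery with Subgaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exponential rate of the probability that $\ell_1$-minimization fails to recover a fixed real or complex sparse vector from $m$ measurements with i.i.d. subgaussian entries. For large sparsity, the $m$-th root of this probability is asymptotically the larger of two numbers. One is the same quantity for a Gaussian matrix, and the other comes from a zero column or two equal columns. This holds for linear as well as sublinear sparsity. In the sublinear case we also compute the Gaussian rate, which depends on the phases of the signal. We obtain an explicit number of measurements that guarantees a prescribed failure probability, and a matching converse when that probability is exponentially small.

## 1 Introduction

A vector with few nonzero entries can often be computed from far fewer linear measurements than its length. Given $A\in\mathbb R^{m\times N}$ and $y=Ax$, where $x\in\mathbb C^N$ has $\|x\|_0=s$ nonzero entries, the standard method is to solve

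$$\min_{z\in\mathbb C^N}\|z\|_1\quad\text{subject to } Az=y. \tag{1.1}$$

Recovery *fails* if $x$ is not the unique solution. For random $A$ one distinguishes two kinds of guarantees.

- **Uniform recovery:** one draw of $A$ works for all $s$-sparse vectors at once.
- **Nonuniform recovery:** $x$ is fixed first, and one bounds the probability $\mathcal P_A$ that recovery of this $x$ fails.

We study the second kind. Ayaz and Rauhut [2] proved that $\mathcal P_A\le\varepsilon$ for a subgaussian matrix once $m$ exceeds roughly

$$4c\,s\ln(4N/\varepsilon), \tag{1.2}$$

where $c\ge 1/2$ is the subgaussian constant in (2.2) below. It was shown later that, when $s$ is proportional to $N$, the transition from failure to success occurs at the same place as for Gaussian matrices [3, 18].

These results do not identify how fast $\mathcal P_A$ decays beyond the transition. The decay cannot always be the Gaussian one, since two given columns of a Bernoulli matrix coincide with probability $2^{-m}$. We prove that equal or vanishing columns are the only correction needed on the exponential scale. This replaces (1.2) by a condition with the correct dependence on $s$, $N$, $\varepsilon$, the phases of $x$ and the distribution of the entries.

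## 2 Main results

### 2.1 Gaussian case

Throughout, $G$ is an $m\times N$ matrix with independent standard normal entries. Let $S=\operatorname{supp}(x)$ and $s=|S|$. Put $\sigma_j=x_j/|x_j|$ on $S$ and $\sigma_j=0$ elsewhere. Define

$$d=\Big(s+\Big|\sum_{j\in S}\sigma_j^2\Big|\Big)\ln(N/s),\qquad \phi(r)=\sqrt{re^{1-r}}\quad(0\le r\le1). \tag{2.1}$$

The function $\phi$ increases from $0$ to $1$.

**Theorem 2.1.** *For every $\eta>0$ there is $s_0$ such that, for all $x\in\mathbb C^N$ with $\min\{s,N/s\}\ge s_0$ and all $m\ge d$,*

$$\big|\mathcal P_G^{1/m}-\phi(d/m)\big|\le\eta .$$

**Remark:** For real $x$ we have $d=2s\ln(N/s)$. For equidistributed phases $d$ is half as large.

### 2.2 Subgaussian case

Let the entries of $A$ be independent copies of a real random variable $\xi$ with mean zero, variance one and

$$\mathbb E e^{\lambda\xi}\le e^{c\lambda^2}\quad\text{for all }\lambda\in\mathbb R. \tag{2.2}$$

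With $\xi'$ an independent copy of $\xi$, set

$$p=\max\{\mathbb P(\xi=0),\ \mathbb P(\xi=\xi')\}\in[0,1).$$

The following is our main theorem.

**Theorem 2.2.** *For $\beta,\eta\in(0,1)$ there is $s_0$, depending only on $\beta$, $\eta$ and the law of $\xi$, with the following property. If $x\in\mathbb C^N$ has sparsity $s\ge s_0$ and*

$$s+\beta s\ln(eN/s)\le m\le(1-\beta)N, \tag{2.3}$$

*then*

$$\Big|\mathcal P_A^{1/m}-\max\big\{p,\ \mathcal P_G^{1/m}\big\}\Big|\le\eta .$$

The range (2.3) includes every regime in which $s/N$ and $m/N$ converge and $0<\lim s/N<\lim m/N<1$. In the sublinear regime the rate becomes explicit.

**Corollary 2.3.** *As $\min\{s,N/s\}\to\infty$, uniformly in $x$ and in $m\ge d$,*

$$\mathcal P_A=\big(\max\{p,\phi(d/m)\}+o(1)\big)^m .$$

To express this as a number of measurements, let $m_G\ge d$ be the solution of

$$m_G\ln(m_G/d)-m_G+d=2\ln(1/\varepsilon),$$

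and put

$$m_*=\max\Big\{m_G,\ \frac{\ln(1/\varepsilon)}{\ln(1/p)}\Big\}.$$

The second term is read as zero when $p=0$.

**Corollary 2.4.** *Let $\eta,\varepsilon\in(0,1)$. If $p=0$, assume that $\ln(1/\varepsilon)\le d/\eta$. The following holds once $\min\{s,N/s\}$ exceeds a constant depending only on $\eta$ and the law of $\xi$.*

*(a) If $m\ge(1+\eta)m_*$, then $x$ is the unique solution of (1.1) with probability at least $1-\varepsilon$.*

*(b) If $m\le(1-\eta)m_*$ and $\ln(1/\varepsilon)\ge\eta d$, then recovery fails with probability greater than $\varepsilon$.*

**Remark:** The usual inversion of Bennett's function gives

$$m_G\le d+2\sqrt{d\ln(1/\varepsilon)}+\tfrac23\ln(1/\varepsilon).$$

Compared with (1.2), the factor $4c$ becomes a number between $1$ and $2$, and $\ln N$ becomes $\ln(N/s)$. Moreover, $\ln(1/\varepsilon)$ is no longer multiplied by $s$.

**Remark:** In [2] the entries need not be identically distributed. For independent entries with mean zero, variance one and a common constant $c$, the upper bounds on $\mathcal P_A$ above remain true with $p$ replaced by $1-1/(64c^2)$. See the end of Section 3.3.

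### 2.3 Bernoulli case

For independent uniform signs, $p=1/2$. Let $r_0=0.1018\ldots$ be the solution of $\phi(r_0)=1/2$. Corollaries 2.3 and 2.4 then read as follows.

**Corollary 2.5.** *For a Bernoulli matrix, as $\min\{s,N/s\}\to\infty$,*

$$\ln\mathcal P_A=o(m)-\begin{cases}\frac12\big(m\ln(m/d)-m+d\big)&\text{if } d\le m\le d/r_0,\\[2pt] m\ln2&\text{if } m\ge d/r_0.\end{cases}$$

*Corollary 2.4 holds with $m_*=\max\{m_G,\log_2(1/\varepsilon)\}$.*

Thus Bernoulli matrices have the Gaussian failure exponent up to about $9.82\,d$ measurements, and a strictly smaller one afterwards.

Some lower bound on $s$ is necessary. For $s=1$, recovery fails only if another column equals the support column up to sign. Hence $\mathcal P_A\le 2N2^{-m}$, which is already exponentially small at $m=\lceil d\rceil$.

### 2.4 Relation to previous work

For Gaussian matrices and real signals, the location of the transition is known from [8, 6, 1]. Stojnic [20] computed the Gaussian failure exponent for real signals in the proportional regime, and Theorem 2.2 converts his formula into the exponent for any subgaussian law. For real $x$, the upper bound in Theorem 2.1 can also be derived from [20, Theorem 3]. That argument rests on Gordon's comparison inequality, which does not directly handle a real matrix acting on complex vectors. The new part of Theorem 2.1 is therefore the complex case. The phase-dependent factor in (2.1) is a case of the sparsity-overlap function of Obozinski, Wainwright and Jordan [17], who studied support recovery by the group Lasso.

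For subgaussian matrices, restricted isometry estimates [14] give $\mathcal P_A\le e^{-c'm}$ when $m\ge Cs\ln(eN/s)$, without sharp constants. Bayati, Lelarge and Montanari [3] proved universality of the transition in the proportional regime. Oymak and Tropp [18] did so for general convex cones, with an error $o(N)$ in $m$. These theorems concern the location of the transition. To our knowledge, the exponent of $\mathcal P_A$ for growing sparsity has not been determined before for non-Gaussian i.i.d. entries. Unlike the bound of [2], our results are asymptotic in $s$, and we give no numerical value for $s_0$.

The number $p$ is familiar from the singularity problem for discrete matrices [21, 12, 11]. We do not use those results.

Several of our tools are adapted from earlier work. Dual vectors built by repeated correction appear in Candès and Tao [5]. Lindeberg's method for smoothed extrema is developed in [7], and Oymak and Tropp [18] combine it with a separate treatment of large coordinates. Here we need a version with multiplicative error, and we must remove the large coordinates at subexponential cost. Our random rounding is a form of Maurey's empirical method. The sources for the appendices are indicated there.

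## 3 Proofs

### 3.1 Notation

We write $L=\ln(eN/s)$. For an index set $J$, $v_J$ is the restriction of a vector and $B_J$ is the column submatrix of a matrix. Kernels are taken in $\mathbb C^N$, and $\|\cdot\|$ is the operator norm. The set of $M$-th roots of unity is $\Omega_M$, and we identify $\mathbb C$ with $\mathbb R^2$ when convenient. For $t>0$ let

$$\mathcal F(t)=\big\{B\in\mathbb R^{m\times N}:\ \exists v\in\ker B,\ \ \operatorname{Re}\langle v,\sigma\rangle\ge t\sqrt s,\ \ \|v_{S^c}\|_1\le\sqrt s\big\}.$$

By Lemma A.1, failure corresponds to the level $t=1$. All lemmas on $A$ in the appendices apply to $G$ with $p=0$.

### 3.2 The Gaussian case

It suffices to consider sequences with $s,N/s\to\infty$ and $d/m\to r\in[0,1]$, and to prove that $\mathcal P_G^{1/m}\to\phi(r)$. For $r=0$ this is Lemma C.1(b). Assume $r>0$, so that $m$ is of order $sL$.

Let $\Sigma\in\mathbb R^{s\times2}$ have rows $\sigma_j$, $j\in S$, and put $s_*=\|\Sigma\|^2$. For $|u|=1$,

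$$\|\Sigma u\|_2^2=\sum_{j\in S}\big(\operatorname{Re}(\bar u\sigma_j)\big)^2=\frac s2+\frac12\operatorname{Re}\Big(\bar u^2\sum_{j\in S}\sigma_j^2\Big).$$

Hence $d=2s_*\ln(N/s)$ and $2s_*L/m\to r$.

**Lower bound.** Fix $\alpha\in(0,1)$. A point of norm at most $\sqrt{2\alpha L}$ has Gaussian depth at least $e^{-(1+\alpha)L/2}$ for large $L$ (see Appendix D). By Lemma D.1, with probability at least $1/2$ the convex hull of the columns of $G_{S^c}$ contains all these points.

Choose a unit $u$ with $\|\Sigma u\|_2^2=s_*$ and set $y=G_S\Sigma u/s_*$. This vector is independent of $G_{S^c}$, and $s_*\|y\|_2^2$ has the $\chi_m^2$ law. If the above event occurs and $\|y\|_2^2\le2\alpha^2L$, then $y=G_{S^c}w$ with $\|w\|_1\le\sqrt\alpha$.

Multiply the real kernel vector $(\Sigma u/s_*,-w)$ by the complex number $u$. The result $v$ satisfies $\operatorname{Re}\langle v,\sigma\rangle=1>\|v_{S^c}\|_1$, so recovery fails. By Cramér's theorem,

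$$\mathcal P_G\ge\tfrac12\,\mathbb P(\chi_m^2\le2\alpha^2s_*L)=\big(\phi(\alpha^2r)+o(1)\big)^m .$$

Now let $\alpha\to1$.

**Construction of a dual vector.** For the upper bound we may assume $r<1$. Fix an integer $M\ge3$ and set

$$\alpha=\cos\frac\pi M,\quad \tau=\frac{\alpha^5}{2L},\quad k=\lceil s\sqrt L\rceil,\quad q=\frac{(1-r)m}2,\quad\theta=\frac{2q}{m-s-k-1}.$$

Then $k=o(m)$, $kL/m\to\infty$ and $\theta\to1-r$.

Let $g_j$ be the columns of $G$. By Lemma A.1(c), recovery succeeds if some $H\in\mathbb R^{m\times2}$ satisfies $G_S^TH=\Sigma$ and $\|H^Tg_j\|_2\le\alpha$ for $j\notin S$. We build $H$ in rounds, starting from $J_0=S$ and $R_0=\Sigma$.

In round $n\ge0$, let $\Pi_n$ be the projection onto the orthogonal complement of the columns indexed by $J_0\cup\dots\cup J_{n-1}$. Put

$$H_n=\Pi_nG_{J_n}\big(G_{J_n}^T\Pi_nG_{J_n}\big)^{-1}R_n,\qquad \Lambda_n=H_n^TH_n,\qquad T_n=\|\Lambda_0\|\,\mathrm{Id}+\sum_{i=1}^n\Lambda_i .$$

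If $\|T_n\|>\tau$, we abort (type I).

Otherwise, call $j$ *free* if $j\notin J_0\cup\dots\cup J_n$. For free $j$ we inspect $z_j^n=(H_0+\dots+H_n)^Tg_j$, with the convention $z_j^{-1}=0$. Let

$$J_{n+1}=\{j\text{ free}:\|z_j^n\|_2>\alpha\},\qquad k_{n+1}=|J_1|+\dots+|J_{n+1}|,\qquad k_0=0.$$

If $J_{n+1}$ is empty, we stop. If $k_{n+1}>k$, we abort (type II). Otherwise we start round $n+1$. For $j\in J_{n+1}$, row $j$ of $R_{n+1}$ is the vector from $z_j^n$ back to the last point of the segment $[z_j^{n-1},z_j^n]$ in the closed disc of radius $\alpha$.

There are at most $k+1$ rounds. We have $G_{J_n}^TH_n=R_n$, and all later corrections are orthogonal to the columns in $J_n$. So if we never abort, $H=\sum_nH_n$ has the required properties.

Let $\mathcal G_n$ be generated by the sets $J_0,\dots,J_n$, their columns, and the vectors $(\mathrm{Id}-\Pi_n)g_j$ for free $j$. Given $\mathcal G_n$, the vectors $\Pi_ng_j$ for free $j$ are independent standard Gaussians in the range of $\Pi_n$. This follows by induction, because $J_{n+1}$ and $R_{n+1}$ depend only on $\mathcal G_n$ and the components $(\Pi_n-\Pi_{n+1})g_j$. The components $\Pi_{n+1}g_j$ are conditionally independent of these.

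**Aborts of type II.** Fix $J\subset S^c$ with $|J|=k$, and fix $u_j\in\Omega_M$ for $j\in J$. Add up the increments $u_j^TH_n^Tg_j$ over all $j\in J$ and all rounds in which $z_j^n$ is inspected. This gives a martingale with conditionally Gaussian increments. Its total conditional variance is at most $k\tau$, since $\sum_{i\le n}\Lambda_i\preceq T_n$. It therefore reaches $k\alpha^2$ with probability at most

$$\exp\big(-k\alpha^4/(2\tau)\big)=e^{-kL/\alpha}.$$

An abort of type II forces this to happen for some $J$ and $(u_j)$. There are at most $(Me^L)^k$ choices, so

$$\mathbb P(\text{type II})^{1/m}\le\exp\Big(-\frac km\big[(\alpha^{-1}-1)L-\ln M\big]\Big)\to0. \tag{3.1}$$

**Aborts of type I.** We claim that

$$Y_n=(1-\theta)^{k_n}\big(\det T_n/\det T_0\big)^q,$$

kept constant after the last round, is a supermartingale for $(\mathcal G_n)$.

Suppose that round $n+1$ is started, and condition on $\mathcal G_n$, $J_{n+1}$ and $R_{n+1}$. Put $F=(R_{n+1}^TR_{n+1})^{1/2}$. By the standard rule for compressions of an inverse Wishart matrix [16, Theorems 3.2.11 and 3.2.12], $\Lambda_{n+1}$ has the law of $FW^{-1}F$. Here $W$ is a $2\times2$ Wishart matrix with $\nu=m-s-k_{n+1}+2$ degrees of freedom. Its density on positive definite matrices is proportional to $(\det W)^{(\nu-3)/2}e^{-\operatorname{tr}W/2}$.

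With $E=FT_n^{-1}F$, the ratio $\det T_{n+1}/\det T_n$ thus has the law of $\det(W+E)/\det W\ge1$. Substituting $W'=W+E$ in the integral and enlarging its domain gives

$$\mathbb E\Big(\frac{\det(W+E)}{\det W}\Big)^{(\nu-3)/2}\le e^{\operatorname{tr}E/2}.$$

Since $q\le\theta(\nu-3)/2$, Jensen's inequality yields

$$\mathbb E\big[(\det T_{n+1}/\det T_n)^q\,\big|\,\mathcal G_n,J_{n+1},R_{n+1}\big]\le e^{\theta\operatorname{tr}E/2}. \tag{3.2}$$

Given $\mathcal G_n$, represent the increments as $H_n^Tg_j=\Lambda_n^{1/2}\omega_j$ with independent standard Gaussian vectors $\omega_j\in\mathbb R^2$. Condition also on the directions $\hat\omega_j=\omega_j/\|\omega_j\|_2$. By convexity of the disc, $j\in J_{n+1}$ exactly when $\|\omega_j\|_2>\varrho_j$, for some now fixed $\varrho_j\in[0,\infty]$. The corresponding row of $R_{n+1}$ is $-(\|\omega_j\|_2-\varrho_j)\Lambda_n^{1/2}\hat\omega_j$. As $\Lambda_n\preceq T_n$,

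$$\operatorname{tr}E\le\sum_{j\in J_{n+1}}(\|\omega_j\|_2-\varrho_j)^2\le\sum_{j\in J_{n+1}}\big(\|\omega_j\|_2^2-\varrho_j^2\big).$$

The variables $\|\omega_j\|_2^2$ are exponential with mean $2$. By lack of memory, given $J_{n+1}$ the terms in the last sum are independent with that same law. The right side of (3.2) therefore has conditional mean at most $(1-\theta)^{-|J_{n+1}|}$. This proves the claim.

At an abort of type I we have $\det T_n\ge\tau\|\Lambda_0\|$ and $k_n\le k$, while $\det T_0=\|\Lambda_0\|^2$. Since $Y_0=1$, Markov's inequality conditionally on $\mathcal G_0$ gives

$$\mathbb P(\text{type I})\le(1-\theta)^{-k}\tau^{-q}\,\mathbb E\|\Lambda_0\|^q .$$

Now $\|\Lambda_0\|\le\alpha^{-2}\max_{u\in\Omega_M}u^T\Lambda_0u$. Each $u^T\Lambda_0u$ has the law of $\|\Sigma u\|_2^2/\chi^2_{\nu_0}$ with $\nu_0=m-s+1$. Consequently, by Stirling's formula,

$$\mathbb P(\text{type I})\le M(1-\theta)^{-k}\Big(\frac{s_*L}{\alpha^7}\Big)^q\frac{\Gamma(\nu_0/2-q)}{\Gamma(\nu_0/2)}=\big(\alpha^{-7(1-r)/2}\phi(r)+o(1)\big)^m .$$

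Combining this with (3.1) and letting $M\to\infty$ proves Theorem 2.1. □

### 3.3 Subgaussian case

The main step compares the two ensembles in both directions, with a small loss in the level.

**Proposition 3.1.** *Fix $t>t'>0$, $C_0>0$, $\beta\in(0,1)$ and $0<\eta<1-p$. Assume (2.3) and $m\le C_0sL$. Let $(B,B')$ be either $(A,G)$ or $(G,A)$. For all sufficiently large $s$,*

$$\mathbb P(B\in\mathcal F(t))\le e^{\eta m}\big[\mathbb P(B'\in\mathcal F(t'))+(p+\eta)^m\big].$$

*Proof.* Let $D\ge1$ and $C_1$ be constants for which Lemmas C.1(a) and D.2 hold for both ensembles. Choose $\gamma\in(0,1)$ with $(t-2\gamma)/(1+2\gamma)\ge t'$. Next choose $\delta\in(0,1/50)$ so small that, with $l=\lceil20\delta m\rceil$ and $m$ large,

$$20C_1D\sqrt\delta\le\gamma/2,\qquad 2^l\binom ml^2\le e^{\eta m/2}. \tag{3.3}$$

An integer $M\ge3$, depending only on $D,\gamma,\delta$, will be fixed in Step 1. Let $\Delta=1/(M^2\sqrt s)$. A *grid vector* is one whose entries have the form $n\Delta\omega$ with $n\in\mathbb N_0$ and $\omega\in\Omega_M$. Let $U$ be the set of grid vectors $u$ with

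$$\operatorname{Re}\langle u,\sigma\rangle\ge(t-\gamma)\sqrt s,\quad\|u_{S^c}\|_1\le(1+\gamma)\sqrt s,\quad\|u\|_2\le2D,\quad\|u\|_\infty\le s^{-1/4}.$$

Each $u\in U$ has $\|u\|_1\le4D\sqrt s$. It is thus a sum of at most $n=\lceil4DM^2s\rceil$ vectors of the form $\Delta\omega e_j$. Hence

$$|U|\le\binom{MN+n}{n}\le(2eN/s)^n\le e^{C_2m},\qquad\max_{u\in U}\|u\|_3^3\le4D^2s^{-1/4}, \tag{3.4}$$

where $C_2$ does not depend on $s,N,m$. For $y,z\in\mathbb C^m$ define

$$f(y)=\sum_{i=1}^m\frac{|y_i|^2}{1+|y_i|^2},\qquad Q_B(\delta,z)=\mathbb P\big(\exists u\in U:\ f(Bu-z)\le\delta m\big).$$

If $f(y)\le b$, then at most $2b$ entries of $y$ have modulus above $1$, and the remaining entries have squared norm at most $2b$.

*Step 1: Rounding and removing large coordinates.* Suppose that $B\in\mathcal F(t)$ with witness $v$, and that the event of Lemma C.1(a) holds. Then $\|v\|_2\le D$ and $\|v\|_1\le2D\sqrt s$.

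Write $v_j$ as $r_j$ times a convex combination of two adjacent elements of $\Omega_M$, where $|v_j|\le r_j\le|v_j|/\cos(\pi/M)$. Choose one of the two phases at random with these weights. Independently, round $r_j$ without bias to an adjacent multiple of $\Delta$. Doing so independently for all $j$ gives a random grid vector $\tilde v$ with mean $v$ and

$$\mathbb E\|\tilde v-v\|_2^2\le\sum_j\big(r_j^2+\Delta r_j-|v_j|^2\big)\le D^2\tan^2(\pi/M)+4D/M^2=:\zeta_M .$$

The variances of $\operatorname{Re}\langle\tilde v,\sigma\rangle$ and $\|\tilde v_{S^c}\|_1$ are at most $\zeta_M$, and $\mathbb E\|\tilde v_{S^c}\|_1\le\sqrt s/\cos(\pi/M)$. The bound on the columns of $B$ gives $\mathbb E\|B\tilde v\|_2^2\le D^2m\zeta_M$. Since $\zeta_M\to0$, for large $M$ some realization satisfies

$$\|B\tilde v\|_2^2\le\delta m,\quad\|\tilde v\|_2\le2D,\quad\operatorname{Re}\langle\tilde v,\sigma\rangle\ge(t-\gamma/2)\sqrt s,\quad\|\tilde v_{S^c}\|_1\le(1+\gamma)\sqrt s .$$

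Split $\tilde v=u+w$, where $w$ consists of the entries of modulus above $s^{-1/4}$. Then $\|w\|_0\le4D^2\sqrt s$ and $\|w\|_1\le4D^2s^{1/4}$, so $u\in U$ for large $s$. Since $\ln N\le L+\ln s$, the number of possible $w$ is at most

$$\big(1+2DM^3\sqrt s\,N\big)^{4D^2\sqrt s}=e^{o(m)}.$$

For each fixed $w$, condition on the columns in its support. This fixes $z=-Bw$, while $Bu$ involves only the other columns. A union bound over $w$ gives

$$\mathbb P(B\in\mathcal F(t))\le(p+\eta)^m+e^{o(m)}\sup_zQ_B(\delta,z). \tag{3.5}$$

*Step 2: Removing the shift and exchanging the ensemble.* We first show that

$$\sup_zQ_G(b,z)\le\binom mlQ_G(5b,0)\qquad\text{for }b\in\{\delta,2\delta\}. \tag{3.6}$$

If $f(Gu-z)\le bm$, there is a set $I$ of $l'=\lceil2bm\rceil\le l$ rows with $\|(Gu-z)_{I^c}\|_2^2\le2bm$. Fix $I$. In $\mathbb R^{I^c}$, project onto a subspace of codimension two that is orthogonal to the real and imaginary parts of $z_{I^c}$. This gives $\|G'u\|_2^2\le2bm$ for a standard Gaussian matrix $G'$ with $m-l'-2$ rows.

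Append $l'+2$ independent Gaussian rows to $G'$. Each adds at most $1$ to $f$, so the total is at most $2bm+l'+2\le5bm$. A union bound over $I$ proves (3.6).

By (3.4) and Lemma E.1, we may exchange the two ensembles at the price of doubling the first argument of $Q$, a factor $e^{o(m)}$ and an added term $\eta^m$. If $B=A$, we exchange first and then use (3.6). If $B=G$, we use the opposite order. In both cases

$$\sup_zQ_B(\delta,z)\le e^{o(m)}\binom ml\big[Q_{B'}(10\delta,0)+\eta^m\big]. \tag{3.7}$$

*Step 3: Returning to an exact kernel vector.* For a set $I$ of $l$ rows, consider the event that some $u\in U$ satisfies

$$\|(B'u)_{I^c}\|_\infty\le1,\qquad\|(B'u)_{I^c}\|_2^2\le20\delta m .$$

For at least one $I$, this event has probability at least $Q_{B'}(10\delta,0)/\binom ml$. Condition on the rows outside $I$, and select such a $u$ using only those rows. By Chebyshev's inequality, all entries of $(B'u)_I$ have modulus at most $4D$ with conditional probability at least $2^{-l}$. In that case

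$$\|B'u\|_\infty\le4D,\qquad\|B'u\|_2\le20D\sqrt{\delta m}.$$

On the event of Lemma D.2 there is then a vector $w$ with $B'w=B'u$ and, by (3.3) and for large $s$,

$$\|w\|_1\le C_1\big(20D\sqrt{\delta s}+4D\big)\le\gamma\sqrt s .$$

The kernel vector $(u-w)/(1+2\gamma)$ shows that $B'\in\mathcal F(t')$. Therefore

$$Q_{B'}(10\delta,0)\le2^l\binom ml\big[\mathbb P(B'\in\mathcal F(t'))+(p+\eta)^m\big].$$

Together with (3.3), (3.5) and (3.7), this proves the proposition. □

In the Gaussian ensemble the loss in the level can be recovered.

**Lemma 3.2.** *For $t>t'>0$ we have $\mathbb P(G\in\mathcal F(t'))\le(t/t')^{2m}\,\mathbb P(G\in\mathcal F(t))$.*

*Proof.* Let $\lambda=t/t'$. Let $T$ act as multiplication by $\lambda$ on the span of $\operatorname{Re}\sigma$ and $\operatorname{Im}\sigma$, and as the identity on its orthogonal complement. Then $\langle Tv,\sigma\rangle=\lambda\langle v,\sigma\rangle$ and $(Tv)_{S^c}=v_{S^c}$. So $G\in\mathcal F(t')$ implies $GT^{-1}\in\mathcal F(t)$. The density of each row of $GT^{-1}$ is at most $\lambda^2$ times the standard Gaussian density. □

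*Proof of Theorem 2.2.* If a column in $S$ vanishes, we can delete the corresponding entry of $x$. If two columns in $S$ agree, we can merge the two entries. Neither operation changes $Ax$ or increases the $\ell_1$-norm, so

$$\mathcal P_A\ge p^m. \tag{3.8}$$

We may assume $\eta<1-p$. Take $C_0$ from Lemma C.1(b), valid for both ensembles. If $m\ge C_0sL$, then $p\le\mathcal P_A^{1/m}\le p+\eta$ and $\mathcal P_G^{1/m}\le\eta$, and we are done.

Otherwise, Lemmas A.1, C.1(a) and 3.2 together with Proposition 3.1 give

$$\begin{aligned}\mathcal P_A&\le\mathbb P(A\in\mathcal F(1))+(p+\eta)^m\\&\le e^{\eta m}\big[\mathbb P(G\in\mathcal F(e^{-\eta}))+2(p+\eta)^m\big]\le e^{5\eta m}\big[\mathcal P_G+2(p+\eta)^m\big].\end{aligned}$$

Since $G_S$ is almost surely injective, they also give

$$\mathcal P_G\le\mathbb P(G\in\mathcal F(1))\le e^{4\eta m}\,\mathbb P(G\in\mathcal F(e^{2\eta}))\le e^{5\eta m}\big[\mathcal P_A+(p+\eta)^m\big].$$

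Take $m$-th roots and use (3.8). As $\eta$ is arbitrary, the theorem follows. □

*Proof of Corollaries 2.3 and 2.4.* For $d\le m\le N/2$ and large $N/s$, condition (2.3) holds with $\beta=1/2$, so Theorems 2.1 and 2.2 apply. For $m>N/2$ we have $d/m\to0$, and we use Lemma C.1(b) and (3.8). This proves Corollary 2.3.

For real $\mu\ge d$ put $\mathcal E(\mu)=-\ln\max\{p,\phi(d/\mu)\}$. This function is nondecreasing, and $m_*\mathcal E(m_*)=\ln(1/\varepsilon)$. By Corollary 2.3,

$$-\ln\mathcal P_A=(1+o(1))\,m\,\mathcal E(m)$$

whenever $\mathcal E(m)$ stays in a compact subset of $(0,\infty)$.

For (a), apply this at $m=\lceil(1+\eta)m_*\rceil$. In (b) we have $m_*\ge(1+b)d$ for some $b=b(\eta)>0$. Choose $0<\eta'\le\eta$ with $(1-\eta')(1+b)>1$, and apply it at $m=\lceil(1-\eta')m_*\rceil$. The other values of $m$ follow because adding rows cannot destroy recovery. □

Finally, suppose that the entries are independent but not identically distributed. The upper bound on $\mathcal P_A$ uses Lemma D.2 only for $G$, so identical distribution enters only through Lemma B.1. A linear combination $X$ of entries with unit coefficient vector satisfies $\mathbb EX^4\le64c^2$. The Paley–Zygmund inequality then gives

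$$\mathbb P(|X|\le t)\le1-\frac{(1-t^2)^2}{64c^2}\qquad(0<t<1).$$

This replaces Lemma B.1 and proves the second remark of Section 2.2.

## A Recovery conditions

These conditions are standard. Part (c) is due to Fuchs [9] and, for complex vectors, Tropp [22].

**Lemma A.1.** *Let $B\in\mathbb R^{m\times N}$.*

*(a) If $B\in\mathcal F(t)$ for some $t>1$, then recovery fails.*

*(b) If $B_S$ is injective and recovery fails, then $B\in\mathcal F(1)$.*

*(c) If $B_S$ is injective and some $h\in\mathbb C^m$ satisfies $B_S^Th=\sigma_S$ and $\|B_{S^c}^Th\|_\infty<1$, then recovery succeeds.*

*Proof.* The convex function $\lambda\mapsto\|x-\lambda v\|_1$ has right derivative $\|v_{S^c}\|_1-\operatorname{Re}\langle v,\sigma\rangle$ at zero. This gives (a). If recovery fails, the derivative is nonpositive for some nonzero $v\in\ker B$. Injectivity forces $v_{S^c}\ne0$, and rescaling gives (b). In (c), such a $v$ would contradict $\langle v,B^Th\rangle=0$. □

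## B Singular values of tall matrices

For a real unit vector $u$ write $X_u=\sum_ju_j\xi_j$, where the $\xi_j$ are independent copies of $\xi$. By (2.2), $\mathbb P(|X_u|\ge t)\le2e^{-t^2/(4c)}$. For any $J$ with $u_J\neq0$, the Berry–Esseen theorem, applied conditionally on the variables outside $J$, gives

$$\mathbb P(|X_u|\le t)\le\frac{t+C\|u_J\|_\infty}{\|u_J\|_2},\qquad C=C(c). \tag{B.1}$$

**Lemma B.1.** *We have $\lim_{t\to0}\sup_u\mathbb P(|X_u|\le t)\le p$, where the supremum is over unit vectors of all dimensions.*

*Proof.* Order the entries so that $|u_1|\ge|u_2|\ge\cdots$. Fix $\theta\in(0,1/4)$ and put $b^2=\sum_{j\ge2}u_j^2$.

Suppose that $|u_2|\ge\theta$. Let $\psi$ be the characteristic function of $\xi$, and let $g$ be standard normal. Then

$$\mathbb Ee^{-X_u^2/(2t)}=\mathbb E\prod_j\psi(u_jg/\sqrt t)\le\max_{j=1,2}\mathbb E|\psi(u_jg/\sqrt t)|^2\le\mathbb Ee^{-\theta^2(\xi-\xi')^2/(2t)}.$$

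The probability $\mathbb P(|X_u|\le t)$ is at most $e^{t/2}$ times the right side, which tends to $\mathbb P(\xi=\xi')$.

If $|u_2|<\theta$ and $b^2\ge\theta$, then (B.1) gives the bound $t/\sqrt\theta+C\sqrt\theta$. If $b^2<\theta$, then $|u_1|\ge1/2$, and Chebyshev's inequality gives the bound $\mathbb P(|\xi|\le2t+2\theta^{1/4})+\sqrt\theta$. Let $t\to0$ and then $\theta\to0$. □

The next proof uses the decomposition of the sphere from [13, 19].

**Lemma B.2.** *For $\beta,\eta\in(0,1)$ there is $\kappa>0$ such that the following holds for large $n$ and all $l\le(1-\beta)n$. With probability at least $1-(p+\eta)^n$, all singular values of an $n\times l$ matrix $B$ of independent copies of $\xi$ lie in $[\kappa\sqrt n,\kappa^{-1}\sqrt n]$.*

*Proof.* Using $1/4$-nets of the two spheres,

$$\mathbb P(\|B\|>K\sqrt n)\le2\cdot9^{2n}e^{-K^2n/(16c)}\le(\eta/2)^n$$

for a large constant $K\ge1$. Below we work on the complementary event. For a fixed unit vector $u$ and $\lambda>0$,

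$$\mathbb P(\|Bu\|_2\le t\sqrt n)\le\big(e^{\lambda t^2}\,\mathbb Ee^{-\lambda X_u^2}\big)^n. \tag{B.2}$$

By Lemma B.1 we can choose $\lambda$, and then $t_0\in(0,1)$, so that this is at most $(p+\eta/2)^n$ at $t=t_0$ for all $u$. Put $\rho=t_0/(8K)$. Let $u'$ denote $u$ with its $\lceil\sqrt n\rceil$ largest entries removed.

The unit vectors with $\|u'\|_2\le\rho$ lie within distance $3\rho$ of a fixed set of at most $(3n/\rho)^{\lceil\sqrt n\rceil}=e^{o(n)}$ unit vectors. Outside an event of probability $e^{o(n)}(p+\eta/2)^n$, they all satisfy $\|Bu\|_2\ge t_0\sqrt n/2$.

For the remaining unit vectors, $\|u'\|_2>\rho$ and $\|u'\|_\infty\le n^{-1/4}$. Integrating (B.1) gives $\mathbb Ee^{-X_u^2/t^2}\le2t/\rho$ for fixed $t\in(0,1)$ and large $n$. So (B.2) with $\lambda=t^{-2}$ is at most $(2et/\rho)^n$. This set of vectors contains a $t/(2K)$-net of itself of size at most $(5K/t)^{(1-\beta)n}$. Hence $\|Bu\|_2\ge t\sqrt n/2$ on the whole set, except with probability $(10eKt^\beta/\rho)^n$. For small $t$ this is at most $(\eta/2)^n$. Adding the three exceptional probabilities finishes the proof. □

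## C Kernel vectors

We combine Lemma B.2 with the usual block decomposition from compressive sensing.

**Lemma C.1.** *For $\beta,\eta\in(0,1)$ there are $D,C_0$ such that the following holds for large $s$.*

*(a) Let $m\ge s+\beta sL$. With probability at least $1-(p+\eta)^m$, all columns of $A$ have norm at most $D\sqrt m$, and $\|v\|_2\le D\|v_{S^c}\|_1/\sqrt s$ for all $v\in\ker A$. In particular, $A_S$ is then injective.*

*(b) If $m\ge C_0sL$, then $\mathcal P_A\le(p+\eta)^m$.*

*Proof.* Define $b>0$ by $e^b(p+\eta/2)=p+\eta$. Suppose that the integer $k\ge1$ satisfies

$$s+k\le\frac{1+\beta/2}{1+\beta}\,m,\qquad k\ln\frac{eN}{\min\{k,s\}}\le bm. \tag{C.1}$$

There are at most $(eN/\min\{k,s\})^k\le e^{bm}$ sets $J\subset S^c$ with $|J|\le k$. Apply Lemma B.2 with $\eta/2$ to each $A_{S\cup J}$. With probability at least $1-(p+\eta)^m$, all their singular values lie in $[\kappa\sqrt m,\kappa^{-1}\sqrt m]$, where $\kappa$ does not depend on $k$. This bounds the columns.

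Given $v\in\ker A$, split $S^c$ into blocks $J_1,J_2,\dots$ of size $k$ in order of decreasing $|v_j|$. Then $\sum_{i\ge2}\|v_{J_i}\|_2\le\|v_{S^c}\|_1/\sqrt k$. The equation $Av=0$ gives $\|v_{S\cup J_1}\|_2\le\kappa^{-2}\sum_{i\ge2}\|v_{J_i}\|_2$. Hence

$$\|v\|_2\le K\|v_{S^c}\|_1/\sqrt k,\qquad K=1+\kappa^{-2}.$$

For (a), take $k=\lceil\lambda s\rceil$ with a constant $\lambda>0$ small enough for (C.1). For (b), take $k=\lceil4K^2s\rceil$, which satisfies (C.1) if $C_0$ is large. Then $\|v_S\|_1\le\frac12\|v_{S^c}\|_1$ on $\ker A$, and Lemma A.1(b) applies. □

## D Convex hulls of the columns

Let $a_j$ be the columns of $A$. The *depth* of $y\in\mathbb R^m$ is $\inf_h\mathbb P(\langle a_1,h\rangle\ge\langle y,h\rangle)$. See [10] for its role in the study of random convex hulls.

We use the $\epsilon$-net theorem [4] in the following form. Take $n\ge\max\{8/\epsilon,m+1\}$ independent samples from a probability measure on $\mathbb R^m$. The probability that some closed half-space of measure at least $\epsilon$ contains no sample is at most

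$$2\Big(\frac{2en}{m+1}\Big)^{m+1}2^{-\epsilon n/2}. \tag{D.1}$$

**Lemma D.1.** *For $b,\eta\in(0,1)$ and $C_0>0$ there is $L_0$ such that the following holds if $L\ge L_0$ and $s\le m\le C_0sL$. With probability at least $1-\eta^m$, the convex hull of the columns of $A_{S^c}$ contains every point of depth at least $e^{-bL}$.*

*Proof.* A point outside the hull lies on the boundary of a closed half-space that contains none of these columns. Apply (D.1) with $\epsilon=e^{-bL}$ and $n=N-s\ge se^{L-1}/2$. The logarithm of the prefactor is $O(mL)$, whereas $\epsilon n\ge me^{(1-b)L-1}/(2C_0L)$. □

The next statement is a version of the quotient property from [13]. Its proof uses a block argument of Montgomery-Smith [15].

**Lemma D.2.** *For $\beta\in(0,1)$, $C_0>0$ and $0<\eta<1-p$ there is $C_1$ such that the following holds for large $s$ and $s\le m\le\min\{C_0sL,(1-\beta)N\}$. With probability at least $1-(p+\eta)^m$, every $y\in\mathbb C^m$ can be written as $y=Aw$ with*

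$$\|w\|_1\le C_1\big(\sqrt{s/m}\,\|y\|_2+\|y\|_\infty\big).$$

*Proof.* It suffices to treat real $y$. The variables $X_u$ have mean zero, variance one and bounded fourth moment. So $\mathbb E(X_u)_+=\frac12\mathbb E|X_u|$ is bounded below, and the Paley–Zygmund inequality gives $\mathbb P(X_u\ge c_0)\ge c_0$ for some $c_0=c_0(c)\in(0,1)$.

Let $\|y\|_\infty\le1$. Greedily split the coordinates into at most $2\|y\|_2^2+1$ blocks $I$ with $\|y_I\|_2\le1$. For every $h$ we have $\langle y,h\rangle\le\sum_I\|h_I\|_2$. By independence of the blocks,

$$\mathbb P\big(\langle a_1,h\rangle\ge c_0\langle y,h\rangle\big)\ge c_0^{\,2\|y\|_2^2+1}.$$

Put $c_1=1/(8\ln(1/c_0))$. If $\|y\|_2^2\le c_1L$ and $L$ is large, then $c_0y$ has depth at least $e^{-L/2}$. For $L\ge L_0$, Lemma D.1 and homogeneity therefore give a representation of every real $y$ with

$$\|w\|_1\le c_0^{-1}\max\big\{\|y\|_\infty,\ \|y\|_2/\sqrt{c_1L}\big\}.$$

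This suffices because $1/L\le C_0s/m$.

For $L<L_0$, apply Lemma B.2 to $A^T$ and take $w=A^T(AA^T)^{-1}y$. Then $\|w\|_1\le\sqrt N\|w\|_2\le\|y\|_2/\kappa$, and $1\le C_0L_0s/m$. □

## E A multiplicative Lindeberg inequality

Let $f$ and $Q$ be defined as in Section 3.3, now for any nonempty finite set $U\subset\mathbb C^N$.

**Lemma E.1.** *Let $B,B'$ be $m\times N$ matrices whose real entries are independent, with mean zero, variance one and third absolute moment at most $K$. Suppose that $|U|\le e^{C_2m}$ and $\|u\|_3^3\le\vartheta$ for all $u\in U$. For $\delta,\eta\in(0,1)$ and all $z\in\mathbb C^m$,*

$$Q_B(\delta,z)\le2e^{C\vartheta m}\big[Q_{B'}(2\delta,z)+\eta^m\big],$$

*where $C$ depends only on $K,C_2,\delta,\eta$.*

*Proof.* Put $\lambda=(C_2+\ln(1/\eta))/\delta$. For a real matrix $X$ define

$$w_u(X)=e^{\lambda(\delta m-f(Xu-z))},\qquad Z=\sum_{u\in U}w_u,\qquad\Psi=\frac Z{1+Z}.$$

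If $\min_uf(Xu-z)\le\delta m$, then $\Psi\ge1/2$. If this minimum exceeds $2\delta m$, then $\Psi\le\eta^m$. It is therefore enough to prove $\mathbb E\Psi(B)\le e^{C\vartheta m}\,\mathbb E\Psi(B')$.

Let $\mu_j=Z^{-1}\sum_u|u_j|^3w_u$, so that $\sum_j\mu_j\le\vartheta$. Let $\partial$ be the derivative in the entry $X_{ij}$. The summands of $f$ have bounded derivatives, so $|\partial^kw_u|\le C|u_j|^kw_u$ for $k\le3$. Jensen's inequality gives $|\partial^kZ|\le CZ\mu_j^{k/3}$. The function $h(Z)=Z/(1+Z)$ satisfies $|Z^kh^{(k)}(Z)|\le k!\,h(Z)$. By the chain rule,

$$|\partial^3\Psi|\le C\Psi\mu_j. \tag{E.1}$$

Changing one entry of $X$ by any amount changes $f(Xu-z)$ by at most $1$. It therefore changes

$$\Psi\mu_j=\frac{\sum_u|u_j|^3w_u}{1+Z}$$

by a factor of at most $e^{2\lambda}$.

For $t\in[0,1]$, let $X^t$ have independent entries, each drawn from the law of $B_{ij}$ with probability $t$ and from that of $B'_{ij}$ otherwise. Write $X^t[ij\to a]$ for $X^t$ with entry $(i,j)$ replaced by $a$. Taking $B,B'$ independent of $X^t$,

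$$\frac{\mathrm d}{\mathrm dt}\mathbb E\Psi(X^t)=\sum_{i,j}\mathbb E\Big[\Psi\big(X^t[ij\to B_{ij}]\big)-\Psi\big(X^t[ij\to B'_{ij}]\big)\Big].$$

Expand both terms to second order around the value zero of that entry. The polynomial parts have equal expectations. By (E.1) and the stability of $\Psi\mu_j$, the remainders contribute at most $C\,\mathbb E[(\Psi\mu_j)(X^t)]$. Summing over $i$ and $j$ gives

$$\Big|\frac{\mathrm d}{\mathrm dt}\mathbb E\Psi(X^t)\Big|\le C\vartheta m\,\mathbb E\Psi(X^t).$$

Integrating the logarithmic derivative over $[0,1]$ completes the proof. □
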